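# Cross-validated Area Under the ROC Curve Estimates for Repeated Measures Data Without Subject Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

To cross-validate the area under the ROC curve (AUC) on repeated measures, one holds out all records of a subject together. We determine what can be done when the subject identifiers are missing. There are $n$ i.i.d. subjects with at most $T$ arbitrarily dependent records each. The bound $T\ge2$ is known and fixed, the training fraction is fixed, and neither class is rare.

We give an estimator with error $O(n^{-1/2}+\beta_n)$, where $\beta_n$ measures the effect of a few training records on predictions for unseen subjects. The learner may memorize the subjects it has seen without restriction. This rate is minimax optimal. In particular, no estimator is uniformly consistent over all learners, even with two records per subject. If $\beta_n=o(n^{-1/2})$ and the fitted ranking converges, our estimator has the same influence curve as the one that uses identifiers.

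We also construct, from polynomially many fits, a confidence interval that is valid for every learner at every sample size. Its length is $O(n^{-1/T})$ when unrelated records barely move the predictions and near ties are rare. This exponent cannot be improved.

## 1 Introduction

Cross-validated AUC is a standard summary of how well a binary prediction method will rank new subjects. LeDell et al. [2012] derived its influence curve for i.i.d. data and for pooled repeated measures, where each subject contributes several records. In the second case, subject identifiers are needed twice: to keep each subject within one fold, and to sum the influence curve within subjects.

Identifiers are often unavailable. They are stripped from released medical data and lost when registries are merged. Folds must then be formed from records, and a flexible learner can succeed by recognizing the subject. The resulting optimism can be large [Saeb et al., 2017], and such leakage is a leading cause of irreproducible results [Kapoor and Narayanan, 2023].

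Existing remedies use information about the dependence. Chaibub Neto et al. [2019] quantify identity confounding using the identifiers, and Rabinowicz and Rosset [2022] correct cross-validation using a covariance model. The closest work is that of Barnes and Dubrawski [2019], who estimate out-of-cluster loss starting from an approximate clustering with a known leakage probability. Diagnostics for leakage based on predictions have also been proposed [Ilyas et al., 2022, Jacobs, 2026]. Work on weakening the assumptions on the learner [Bayle et al., 2020, Fava, 2026], and on the limits of black-box evaluation [Luo and Barber, 2024], takes the independent units as known. We know of no earlier minimax rates, or intervals valid for arbitrary learners, when the units are hidden.

This paper gives three results for that setting.

1. **Estimation.** The true cross-validated AUC can be estimated with error $O(n^{-1/2}+\beta_n)$, without knowing $\beta_n$ (Theorem 1). For a convergent ranking with $\beta_n=o(n^{-1/2})$, the point estimate loses nothing to first order.
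2. **Impossibility.** The term $\beta_n$ is unavoidable, even with unlimited computation and full knowledge of the learner (Theorem 3).
3. **Inference.** An interval can be valid for all learners and have length of order $n^{-1/T}$ for memorizing learners that are otherwise stable and produce few near ties (Theorem 2). No valid interval has a better exponent (Theorem 4). For $T\ge3$, confidence intervals therefore shrink more slowly than the estimation error.

Several tools are borrowed. We measure influence by averaging over random training subsets, as in Feldman and Zhang [2020] and Ilyas et al. [2022]. The comparison of two stable subsets in Theorem 1 is the resilience argument of robust statistics [Steinhardt et al., 2018]. Theorem 4 uses collision counts, as in lower bounds for support size estimation [Raskhodnikova et al., 2009]. The main new ingredients are a packing inequality that separates chance neighbors from records of the same subject, and a construction that hides a matching inside a sparse random graph.

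We first review the influence curve and define the target. We then present the estimator, the confidence intervals and the lower bounds.

## 2 Influence curves for pooled repeated measures data

Let $O=((W(t),Y(t)):t\in\tau)\sim P_0$ be the records of one subject, where $Y(t)\in\{0,1\}$ and $1\le|\tau|\le T$. The records and their number may be dependent in any way. There are $n$ i.i.d. subjects $O_1,\dots,O_n$. Records with $Y=1$ are *cases*, and the others are *controls*. Distinct records of one subject are *relatives*.

The pooled distribution $\bar P_0$ is defined by
$$\bar P_0f=\frac{1}{E|\tau|}\,E\sum_{t\in\tau}f(W(t),Y(t)).$$
For a score function $\psi$, put $K_\psi(w,w')=I(\psi(w)>\psi(w'))$. Then $AUC(\psi)$ is the mean of $K_\psi$ over an independent case and control drawn from $\bar P_0$.

For fixed $\psi$, the empirical AUC of the pooled records is asymptotically linear [LeDell et al., 2012, Theorem 3]. Its influence curve is
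$$\overline{IC}_\psi(O)=\frac1{E|\tau|}\sum_{t\in\tau}IC_\psi(W(t),Y(t)),\tag{1}$$
where
$$\begin{aligned}IC_\psi(w,y)={}&\frac{y}{\bar P_0(Y=1)}\big\{\bar P_0(\psi(W)<\psi(w)\mid Y=0)-AUC(\psi)\big\}\\&+\frac{1-y}{\bar P_0(Y=0)}\big\{\bar P_0(\psi(W)>\psi(w)\mid Y=1)-AUC(\psi)\big\}.\end{aligned}$$

## 3 Cross-validated AUC as a target when identifiers are missing

We observe the $N$ pooled records in random order, with $N_1$ cases and $N_0$ controls. We know $T\ge2$, but neither $n$ nor the grouping. Note that $n\le N\le Tn$.

A *learner* is a measurable map from finite multisets of records to real-valued score functions. Fix $p\in(0,1)$ and put $q=1-p$. A random training set $S$ contains each record independently with probability $p$. Write $\psi_S$ for the fitted score, and $E_S$ for the average over $S$ with the data held fixed. The target is the true cross-validated AUC,
$$\theta=E_S\,AUC(\psi_S).$$
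It describes how the fitted predictors perform on new subjects.

Let $e=(i,j)$ range over pairs consisting of a case $i$ and a control $j$. Write $K_\psi(e)=K_\psi(W_i,W_j)$, and let $\operatorname{avg}_e$ denote the average over these pairs, taken to be zero if there are none. For a set $J$ of other records, define
$$F_e(J)=E_SK_{\psi_{S\setminus(e\cup J)}}(e)=E_S\big[K_{\psi_S}(e)\mid S\cap(e\cup J)=\emptyset\big].$$

Let $\bar e$ be the set of all records of the subject or subjects in $e$, and let $R_e=\bar e\setminus e$. Then $|R_e|\le r:=2T-2$. Record-level cross-validation computes $\operatorname{avg}_eF_e(\emptyset)$. With identifiers, we could instead compute
$$\theta^\circ=\operatorname{avg}_eF_e(R_e).$$

Define the sensitivities
$$\omega_e(J)=\max_{|J'|\le r}|F_e(J\cup J')-F_e(J)|,\qquad \beta_n=E\operatorname{avg}_e\omega_e(R_e).$$
The number $\beta_n$ involves only predictions for subjects that are absent from the training set. It places no restriction on predictions for relatives of training records.

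Throughout, $C$ denotes a constant that depends only on $T$ and $p$ and may change from line to line. We say that the classes are *$\mu$-balanced* if a subject has, in expectation, at least $\mu>0$ records of each class. Constants written $C_\mu$ may also depend on $\mu$. Under balance, Hoeffding's inequality shows that $P(N_1N_0<\mu^2n^2/4)$ is exponentially small. We use this whenever we divide by $N_1N_0$.

## 4 An estimator and its influence curve

For each pair, we look for a small set of records whose removal leaves a stable prediction.

1. Draw $B=\lceil N\log^2N\rceil$ independent training sets $S_1,\dots,S_B$, and fit the learner on each.
2. For $|J|\le2r$, estimate $F_e(J)$ by
$$\hat F_e(J)=\min\Big\{1,\ \frac{q^{-|e\cup J|}}{B}\sum_{b=1}^BI(S_b\cap(e\cup J)=\emptyset)\,K_{\psi_{S_b}}(e)\Big\}.$$
3. Define $\hat\omega_e$ from $\hat F_e$ in the same way as $\omega_e$ from $F_e$. Let $\hat J_e$ minimize $\hat\omega_e(J)$ over $|J|\le r$.
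4. Put $\hat K_e=\hat F_e(\hat J_e)$, and report $\hat\theta=\operatorname{avg}_e\hat K_e$.

Steps 2–4 require no further fits. The set $\hat J_e$ need not equal $R_e$, and our proof does not attempt to recover the grouping.

We first analyze the infeasible estimator $\theta^\circ$. Call a subject *clean* for $S$ if none of its records belongs to $S$. Let $\mathcal G$ be the information consisting of the set of clean subjects, the data of all other subjects, and $S$. Given $\mathcal G$, the clean subjects are i.i.d. with law
$$dQ=\frac{q^{|\tau|}}{Eq^{|\tau|}}\,dP_0.\tag{2}$$

**Lemma 1.** *Let $D_S(w,w')\in[-1,1]$ be a function determined by the records in $S$. Let $a_S$ and $v_S$ be its mean and mean square over an independent case and control from $\bar P_0$. Then*
$$E\Big|\sum_eE_SD_{S\setminus\bar e}(e)-N_1N_0\,E_Sa_S\Big|\le C\big\{n^{3/2}(Ev_S)^{1/2}+n\big\}.$$

*Proof.* For subject $u$, put $c_u=q^{-|\tau_u|}I(u\text{ is clean})$, so that $E_Sc_u=1$. Let $\mathcal E_{uv}$ be the set of pairs with the case in subject $u$ and the control in subject $v$. If $u\ne v$ and $e\in\mathcal E_{uv}$, then
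$$E_SD_{S\setminus\bar e}(e)=E_S[c_uc_vD_S(e)].$$
At most $T^2n$ pairs lie within one subject. Up to an error of $Cn$, the quantity inside the absolute value is therefore $E_S(Z_1+a_SZ_2)$, where
$$Z_1=\sum_{u\ne v}c_uc_v\sum_{e\in\mathcal E_{uv}}\{D_S(e)-a_S\},\qquad Z_2=\sum_{u\ne v}(c_uc_v-1)|\mathcal E_{uv}|.$$

Condition on $\mathcal G$. The weights $c_u$ cancel the tilt in (2), so each $(u,v)$ term of $Z_1$ has mean zero and second moment at most $Cv_S$. Terms with disjoint indices are independent. Hence $EZ_1^2\le Cn^3Ev_S$.

Next condition on the data. The terms of $Z_2$ are bounded and centered, and those with disjoint indices are independent. Hence $EZ_2^2\le Cn^3$. Since $a_S^2\le v_S$, the Cauchy–Schwarz inequality completes the proof. □

Let $\hat K_{i\cdot}$ and $\hat K_{\cdot j}$ be the row and column means of the array $\hat K$. The usual record-level influence curve variance estimate, applied to this array, is
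$$s^2=\frac1{N_1^2}\sum_{\text{cases }i}(\hat K_{i\cdot}-\hat\theta)^2+\frac1{N_0^2}\sum_{\text{controls }j}(\hat K_{\cdot j}-\hat\theta)^2 .$$

**Theorem 1.** *Assume that the classes are $\mu$-balanced.*

*(a) For every learner,*
$$E|\hat\theta-\theta|\le2\beta_n+C_\mu n^{-1/2}.$$

*(b) Fix $P_0$ and a score $\psi_1$. Let $d_n$ be the probability that $K_{\psi_S}$ and $K_{\psi_1}$ differ on an independent case and control. If $d_n\to0$, then $\beta_n\to0$. If, in addition, $\beta_n=o(n^{-1/2})$, then*
$$\hat\theta-\theta=\frac1n\sum_{u=1}^n\overline{IC}_{\psi_1}(O_u)+o_P(n^{-1/2}).$$

*(c) If both conditions in (b) hold and $\bar P_0IC_{\psi_1}^2>0$, the interval $\hat\theta\pm z_{1-\alpha/2}\sqrt T\,s$ has asymptotic coverage at least $1-\alpha$.*

*Proof.* Let $\xi=\max_{e,\,|J|\le2r}|\hat F_e(J)-F_e(J)|$. The maximum has at most $CN^{4T}$ terms. Before truncation, each $\hat F_e(J)$ is an unbiased average of $B$ conditionally independent variables bounded by $q^{-4T}$. Hoeffding's inequality gives, for $n\ge2$,
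$$E\xi\le C(n\log n)^{-1/2}.\tag{3}$$

Compare both $\hat F_e(\hat J_e)$ and $\hat F_e(R_e)$ with $\hat F_e(\hat J_e\cup R_e)$. Since $R_e$ is a candidate in Step 3,
$$|\hat K_e-F_e(R_e)|\le\hat\omega_e(\hat J_e)+\hat\omega_e(R_e)+\xi\le2\hat\omega_e(R_e)+\xi\le2\omega_e(R_e)+5\xi.\tag{4}$$
Lemma 1 with $D_S=K_{\psi_S}$ gives $E|\theta^\circ-\theta|\le C_\mu n^{-1/2}$. This proves (a).

For (b), take $D_S=K_{\psi_S}-K_{\psi_1}$, so that $Ev_S=d_n$. Lemma 1 applied to $|D_S|$ gives
$$E\operatorname{avg}_eE_S|D_{S\setminus\bar e}(e)|\to0.\tag{5}$$
Excluding $r$ further records multiplies the probability of any training set by at most $q^{-r}$. Thus $\omega_e(R_e)\le2q^{-r}E_S|D_{S\setminus\bar e}(e)|$, and $\beta_n\to0$.

Lemma 1 applied to $D_S$ gives
$$\theta^\circ-\theta=\operatorname{avg}_eK_{\psi_1}(e)-AUC(\psi_1)+o_P(n^{-1/2}).$$
The expansion now follows from (1), (3) and (4).

For (c), equations (4) and (5) imply that $\operatorname{avg}_e|\hat K_e-K_{\psi_1}(e)|\to0$ in probability. The entries are bounded, so $ns^2$ has the same limit as it would have with the array $K_{\psi_1}$. That limit is $\bar P_0IC_{\psi_1}^2/E|\tau|$. Applying the Cauchy–Schwarz inequality to (1) gives
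$$P_0\overline{IC}_{\psi_1}^{\,2}\le T\,\bar P_0IC_{\psi_1}^2/E|\tau|.$$
The central limit theorem finishes the proof. □

### 4.1 An example

Draw a training set from $n-2$ subjects, and draw an independent case and control. By the definition of $\beta_n$, under balance,
$$\beta_n\le C_\mu\big\{P(\text{deleting some set of at most }r\text{ training records changes their comparison})+n^{-1}\big\}.$$

Consider logistic regression in dimension $k$, with a ridge coefficient of order $n$ added to the summed loss. Assume the following, with uniform constants:

- $\|W\|=O(\sqrt k)$.
- Unit linear functionals of $W$ are sub-Gaussian within each class.
- The fitted linear scores of a new case and a new control lie within $x$ of each other with probability $O(x+1/n)$.

By strong convexity, deleting $r$ records moves the coefficient vector by $O(\sqrt k/n)$. The new records are independent of all these displacements. A union bound over the deletions shows that their scores move by $O(\sqrt{k\log n}/n)$, with probability $1-O(1/n)$. Therefore
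$$\beta_n=O(\sqrt{k\log n}/n),$$
which is $o(n^{-1/2})$ when $k=o(n/\log n)$.

Now suppose that $W$ has no atoms. Let the learner report the fitted probability, except at a covariate value found in its training set, where it reports the label. This changes neither $\theta$ nor $\beta_n$. If each subject consists of two copies of one record, record-level cross-validation reports at least $1-q^2$, whatever the value of $\theta$. For $p=0.9$ this is $0.99$. The error of $\hat\theta$ remains $O(n^{-1/2})$ for $k=O(n/\log n)$.

## 5 Confidence intervals for an arbitrary learner

The interval in Theorem 1(c) assumes that $\beta_n$ is small. To remove this assumption, we must judge from the data whether an influential record is a relative or a chance neighbor. Chance neighbors also help new subjects, so discarding them biases the estimate.

The distinction is that a record has at most $T-1$ relatives. If many records have one chance neighbor, then some should have $T$ of them. The next lemma makes this precise.

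**Lemma 2.** *Let $X_1,\dots,X_m$ be i.i.d. For $u\ne v$, draw an arc $u\to v$ whenever $(X_u,X_v)$ lies in a fixed measurable set. A $k$-star is a vertex with arcs to $k$ other vertices. Let $\nu_k$ be the largest number of vertex-disjoint $k$-stars. Then, for $T\ge2$,*
$$E\big(\nu_1-Cm^{1-1/T}\nu_T^{1/T}\big)_+\le Cm^{1-1/T}.$$

*Proof.* We may assume $m>T$. Put $a_k=E\nu_k$.

Choose a largest family of vertex-disjoint arcs uniformly at random, and let
$$\kappa(x,y)=P(1\to2\text{ is chosen}\mid X_1=x,\ X_2=y).$$
Each vertex is used at most once. By symmetry, both $E\kappa(x,X_2)$ and $E\kappa(X_1,y)$ are at most $1/(m-1)$, and $E\kappa(X_1,X_2)=a_1/\{m(m-1)\}$.

Now form a new subgraph of the original graph by retaining each arc $u\to v$ independently with probability $\varepsilon\kappa(X_u,X_v)$, where $\varepsilon=1/(4T+4)$. Fix $T+1$ vertices. By Jensen's inequality, the star from the first vertex to the other $T$ is present with probability at least $(\varepsilon a_1/m^2)^T$.

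Given the values of these vertices and the arcs among them, the expected number of retained arcs joining them to other vertices is at most $2\varepsilon(T+1)=1/2$. A star that is present thus spans a connected component with conditional probability at least $1/2$. Components are disjoint, so
$$a_T\ge\frac12\binom m{T+1}\Big(\frac{\varepsilon a_1}{m^2}\Big)^T,\qquad\text{and hence}\qquad a_1\le Cm^{1-1/T}a_T^{1/T}.\tag{6}$$

Deleting a vertex lowers $\nu_k$ by at most one. It can do so only for the $(k+1)\nu_k$ vertices of a fixed optimal packing. The Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1] gives $\operatorname{Var}\nu_k\le(k+1)a_k$. Hence $E|\nu_1-a_1|\le\sqrt m\le m^{1-1/T}$. By Chebyshev's inequality,
$$E\big(a_T^{1/T}-(2\nu_T)^{1/T}\big)_+\le a_T^{1/T}\min\{1,4(T+1)/a_T\}\le C.$$
Combining these two bounds with (6) proves the lemma. □

Fix a tolerance $\delta\ge0$ and a training set $S$. A set $A$ of at most $T$ held-out records *moves* a held-out record $i\notin A$ if
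$$|\psi_{S\cup A}(W_i)-\psi_S(W_i)|>\delta.$$
We *flag* $i$ if it is moved by $T$ pairwise disjoint sets, or by a set that moves more than $T^2$ records.

Let $f_S$ be the number of flagged records divided by $N$. Let $g_S$ be the number of held-out case-control pairs whose scores differ by at most $2\delta$, divided by $N^2$. Put
$$\hat d=\frac1B\sum_{b=1}^B\big(g_{S_b}+f_{S_b}^{1/T}\big),\qquad\Lambda=\frac{N^2}{N_1N_0}.$$
Computing $\hat d$ takes at most $B(N+1)^T$ fits and no identifiers.

Three further quantities govern precision. None of them is needed for validity.

- $\gamma_n=Eg_S$ is the frequency of near ties.
- $\pi_n$ is the probability that some held-out record is moved by a set containing none of its relatives.
- $\eta_n=E\operatorname{avg}_e\max_{|J|\le r}\{F_e(J\cup R_e)-F_e(J)\}_+$ measures the harm done by training on relatives. It is zero if they can only help.

**Theorem 2.** *There is a constant $C_0=C_0(T,p)$ with the following property. For every learner, every $P_0$, every $n$ and every $\alpha\in(0,1)$, each of the intervals*
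$$\mathcal I=\Big[\hat\theta\pm C_0\Lambda\Big(\hat d+\frac{N^{-1/T}}{\alpha}\Big)\Big],\qquad\mathcal I'=\Big[\operatorname{avg}_e\min_{|J|\le r}\hat F_e(J)-\frac{C_0\Lambda}{\alpha\sqrt N},\ 1\Big]$$
*contains $\theta$ with probability at least $1-\alpha$. Both are intersected with $[0,1]$, and both equal $[0,1]$ if a class is absent.*

*If the classes are $\mu$-balanced, then the length of $\mathcal I$ and the left endpoint $\underline\theta$ of $\mathcal I'$ satisfy*
$$E|\mathcal I|\le C_\mu\big(\gamma_n+\pi_n+n^{-1/T}/\alpha\big),\qquad E(\theta-\underline\theta)_+\le\beta_n+\eta_n+C_\mu n^{-1/2}/\alpha.$$

*Proof.* The case $n=1$ is trivial for large $C_0$, so assume $n\ge2$. The main task is to bound the unobserved sum $\sum_e\omega_e(R_e)$ by a multiple of $N^2\hat d$.

*Reduction to adding part of one subject.* Let $\chi_e(S)$ be the indicator that the subjects of $e$ are clean and that adding part of some other clean subject to $S$ changes $K_{\psi_S}(e)$. We claim that
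$$\omega_e(R_e)\le C\,E_S\chi_e(S).\tag{7}$$

Fix $J$ with $|J|\le r$, which we may take to be disjoint from $\bar e$. Start from each of the sets $S\setminus\bar e$ and $S\setminus(\bar e\cup J)$. Delete, one subject at a time, all records of the subjects that meet $J$. The two chains end at the same set.

If the comparison of $e$ changes at some step, then $\chi_e(S')=1$ for the set $S'$ obtained at that step. This $S'$ is $S$ with a fixed set of at most $(r+2)T$ records deleted. Its law therefore has density at most $q^{-(r+2)T}$ with respect to the law of $S$. There are at most $2r$ steps, which proves (7).

Let $M_S$ be the number of records of clean subjects that are moved by part of another clean subject. If $\chi_e(S)=1$, then either the two scores are within $2\delta$, or one of the two records is counted in $M_S$. Thus
$$\sum_e\chi_e(S)\le N^2g_S+NM_S.\tag{8}$$

*Bounding $M_S$ by the flags.* Condition on $\mathcal G$, so that the clean subjects are i.i.d. For each position $l\le T$, draw an arc $u\to v$ between clean subjects if part of $v$ moves the $l$th record of $u$. Let $\nu_{k,l}$ be the packing numbers of this graph. The center of a $T$-star has a flagged record, so $\nu_{T,l}\le Nf_S$.

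For each unflagged record in position $l$ that is counted in $M_S$, choose one witnessing arc. Its witnessing set moves at most $T^2$ records, and a subject has at most $2^T$ parts. The chosen arcs therefore have out-degree at most one and in-degree at most $2^TT^2$. Greedy selection of disjoint arcs shows that there are at most $C\nu_{1,l}$ of them. Hence
$$M_S\le Nf_S+C\sum_{l\le T}\nu_{1,l}.$$
Apply Lemma 2 to each graph. Since there are at most $n\le N$ clean subjects and $f_S\le f_S^{1/T}$,
$$E\big(M_S-CNf_S^{1/T}\big)_+\le Cn^{1-1/T}.\tag{9}$$

*Coverage.* Given the data, $\hat d$ differs from $E_S(g_S+f_S^{1/T})$ by at most $B^{-1/2}$ in mean absolute value. Combining (7)–(9) with Jensen's inequality gives
$$E\Big(\sum_e\omega_e(R_e)-CN^2\hat d\Big)_+\le Cn^{2-1/T}.$$
By Lemma 1 and (3),
$$E\big[N_1N_0(|\theta^\circ-\theta|+\xi)\big]\le Cn^{3/2}.\tag{10}$$
These two bounds and (4) yield
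$$E\big(N_1N_0|\hat\theta-\theta|-CN^2\hat d\big)_+\le Cn^{2-1/T}.$$
Markov's inequality and $n\le N$ give the coverage of $\mathcal I$. The coverage of $\mathcal I'$ follows in the same way from (10), because $\min_J\hat F_e(J)\le F_e(R_e)+\xi$.

*Precision.* Among $T$ disjoint sets, one contains no relative of a given record. Also, a set of at most $T$ records has at most $T(T-1)$ relatives outside it. Therefore $f_S=0$ outside the event that defines $\pi_n$, and $E\hat d\le\gamma_n+\pi_n$. This bounds $E|\mathcal I|$.

Finally, for $|J|\le r$,
$$\hat F_e(J)\ge F_e(R_e)-\omega_e(R_e)-\{F_e(J\cup R_e)-F_e(J)\}_+-\xi.$$
Minimizing over $J$, averaging over $e$ and using (10) gives the bound for $\underline\theta$. □

## 6 Lower bounds

In this section, an estimator or interval may be any randomized function of the pooled records. It may depend on the learner, so it can refit it as often as it likes.

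### 6.1 Estimation error

**Theorem 3.** *Let $n\ge1$, $0<p<1$ and $0<b\le1/2$. There are a learner and a family of distributions with the following properties. In every member, each subject has exactly one case record and one control record, and $\beta_n\le b$. Every estimator $\tilde\theta$, even one that knows $n$, satisfies*
$$P\big(|\tilde\theta-\theta|\ge pb/70\big)\ge1/4$$
*for some member of the family.*

The learner will use a neighbor relation between cases and controls. Simply making relatives into neighbors would change the degrees of the resulting graph. We avoid this by making the relatives look like a greedy matching among chance neighbors.

*Proof.* Let $L$ be a large integer. A distribution is specified by two binary $L\times L$ matrices $G,H$ and a permutation $\phi$ of $\{1,\dots,L\}$. A subject draws $\ell$ uniformly from $\{1,\dots,L\}$.

- Its case has covariate $(1,\ \ell,\ \text{row }\ell\text{ of }G\oplus H)$, where $\oplus$ is addition modulo two.
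- Its control has covariate $(0,\ \phi(\ell),\ \text{column }\phi(\ell)\text{ of }H,\ Z)$, where $Z$ is an independent uniform variable on $[0,1]$.

A case with index $\ell$ and a control with index $k$ are *neighbors* if $G(\ell,k)=1$. This can be read from their two covariates by a fixed rule.

The learner gives each control the score $Z$. It gives a case the score $1/2+b$ if the case has a neighbor in the training set, and $1/2$ otherwise. Training data affect a comparison only if $Z\in[1/2,1/2+b)$, so $\beta_n\le b$. Moreover, $\theta=1/2+ba$, where $a$ is the average over $S$ of the fraction of the $L$ case indices that have a neighbor in $S$.

*Two priors.* Under both priors, $H$ and $\phi$ are uniform and independent. Put $h=1/4$ and $G=I(X\le h)$, entrywise, for a random matrix $X$.

Under the first prior, the entries of $X$ are independent exponential variables with mean $n$.

Under the second prior, draw independent variables $V_\ell$ with $P(V_\ell>t)=\rho(t)=1/(1+t)$, and put $t_\ell=\min(V_\ell,h)$. If $V_\ell<h$, set $X(\ell,\phi(\ell))=V_\ell$. Every other entry $X(\ell,\phi(\ell'))$ equals $\min(t_\ell,t_{\ell'})$ plus an independent exponential variable with mean $n$.

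*The data have nearly the same law.* Let $L\to\infty$ with $n$ fixed. The sampled indices are distinct with probability tending to one. On that event, the mask $H$ hides every entry of $G$ outside the sampled rows and columns. Under both priors, the data are thus generated by the same random mechanism from the sampled $n\times n$ submatrix of $X$. Its rows and columns appear in independent random orders.

Under the first prior, scan this submatrix in increasing order of its entries, up to time $h$. Match a row to a column whenever both are still free. The number $U_t$ of free rows is a death process with rate $U_t^2/n$. Given its path, the matched rows and columns are uniformly random.

Assign to each row and column the time at which it is matched, or $h$ if it stays free. Specified pairs and times are the outcome of the scan exactly when the matched entries equal those times and every other entry exceeds the smaller of its row and column times. By lack of memory, the other entries are conditionally independent, each equal to that smaller time plus an exponential variable with mean $n$.

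The second prior has exactly the same description, with the subjects satisfying $V_\ell<h$ as the matched pairs. The only difference is that $U_t$ now has death rate $U_t\rho(t)$, so that $U_t\sim\operatorname{Bin}(n,\rho(t))$.

The Kullback–Leibler divergence of a counting process with intensity $x_t$ from one with intensity $y_t$ is $E\int\{x_t\log(x_t/y_t)-x_t+y_t\}\,dt$, with expectation under the former. The integrand is at most $(x_t-y_t)^2/y_t$. Take $x_t=U_t\rho(t)$ and $y_t=U_t^2/n$. The divergence is then at most
$$\int_0^hn\,E\{\rho(t)-U_t/n\}^2\,dt=\int_0^h\rho(t)\{1-\rho(t)\}\,dt\le h^2/2.$$
By Pinsker's inequality, the two laws of the data are within total variation $h/2+o(1)=1/8+o(1)$.

*The targets differ.* Given the sampled subjects and any times attached to them, the law of large numbers applies to the unsampled rows. Under the first prior, $a$ converges in probability to
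$$1-\{1-p(1-e^{-h/n})\}^n\ge1-\exp\{-p(1-e^{-h})\}>0.19p.$$
Under the second prior, a union bound shows that the limit of $a$ has mean at most
$$p\,E\{h-\min(t_1,t_2)\}=p\Big(h-\int_0^h\rho(t)^2dt\Big)=0.05p.$$
By Markov's inequality, $a\le0.16p$ with probability at least $2/3-o(1)$.

Test between the priors by comparing $\tilde\theta$ with $1/2+0.175pb$. The two error probabilities sum to at least $7/8-o(1)$. Hence the two probabilities of the event $|\tilde\theta-\theta|\ge0.015pb$ sum to at least $7/8-1/3-o(1)$. For large $L$ this exceeds $1/2$, which proves the theorem. □

A fixed score has $\beta_n=0$. Estimating its AUC includes estimating a Bernoulli mean from $n$ observations, which forces an error of order $n^{-1/2}$. Together with Theorems 1(a) and 3, this gives the following.

**Corollary.** *Fix $T\ge2$, $p\in(0,1)$ and $\mu\in(0,1]$, and let $0\le b\le1/2$. Over learners and $\mu$-balanced distributions with $\beta_n\le b$, the minimax mean absolute error for estimating $\theta$ without identifiers is of order $n^{-1/2}+b$.*

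With identifiers, Lemma 1 gives error $O(n^{-1/2})$ for every learner. The term $b$ is therefore the price of losing them. The constant in Theorem 3 is absolute, so $p$ may also vary with $n$. Taking $b=1/2$ shows that root-$n$ accuracy for all learners is impossible unless the expected training size is $O(\sqrt n)$.

### 6.2 Length of confidence intervals

**Theorem 4.** *Fix $T\ge2$ and $p\in(0,1)$. There is a learner with the following property. Suppose that an interval computed from the pooled records covers $\theta$ with probability at least $0.95$, for every $n$ and every $P_0$ with at most $T$ records per subject.*

*Then, for every sufficiently large $m$, there are $n\in[m,3m]$ and a $\frac13$-balanced $P_0$ under which its length is at least $p\,n^{-1/T}/40$ with probability at least $3/4$. For this $P_0$, with $\delta=0$, we have $\beta_n=\gamma_n=\pi_n=\eta_n=0$.*

*Proof.* A covariate consists of a class marker and a number in $[0,1]$. A control's score is its number. A case scores $1$ if its covariate occurs in the training set, and $1/2$ otherwise.

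Put $\lambda=m^{-1/T}/10$ and $L=\lceil m/\lambda\rceil$. We compare two models with Poisson numbers of subjects. The coverage guarantee applies to both by conditioning, apart from the negligible event of an empty sample. Both contain a $\operatorname{Poisson}(m)$ number of control subjects, each with one record and an independent uniform number.

In the first model, draw $L$ independent uniform points. There is a $\operatorname{Poisson}(L\lambda)$ number of case subjects, each with a single record located uniformly among these points. With probability tending to one, at least a fraction $\lambda/2$ of the points are occupied. Each occupied point enters $S$ with probability at least $p$, so on this event
$$\theta\ge1/2+p\lambda/4.$$

In the second model, for each $k=1,\dots,T$, there is an independent $\operatorname{Poisson}(Le^{-\lambda}\lambda^k/k!)$ number of case subjects with $k$ identical records. Each subject has a fresh uniform number. Here $\theta=1/2$. Almost surely, unrelated records have no effect, relatives can only help, and there are no case-control ties. The four quantities in the statement therefore vanish.

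After averaging over the $L$ points, the cases of the first model form a $\operatorname{Bin}(L,1-e^{-\lambda})$ number of groups. The groups have independent uniform locations and independent zero-truncated Poisson sizes. Replacing this binomial law by the Poisson law with the same mean costs at most $\lambda$ in total variation [Barbour and Hall, 1984]. Discarding groups larger than $T$ then changes the data with probability at most
$$L\lambda^{T+1}\le2m\lambda^T\le0.02.$$
What remains is the second model.

Under the second model, the interval must therefore contain $1/2$ and reach $1/2+p\lambda/4$ with probability at least $0.88-o(1)$. The number of subjects lies in $[m,3m]$ with probability tending to one. Given this number, the subjects are i.i.d., and the expected count of each class per subject tends to $1/2$. Some $n\in[m,3m]$ thus has the stated property, since $p\lambda/4\ge p\,n^{-1/T}/40$. □

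At these distributions, $\hat\theta$ has error $O(n^{-1/2})$, and the lower limit $\underline\theta$ falls short of $\theta$ by $O(n^{-1/2})$ on average. The slower rate comes from the upper limit, which must allow for the possibility that repeated covariate values will also recur among new subjects.

## 7 Summary

We studied cross-validated AUC for i.i.d. subjects with at most $T$ records each, when the grouping is unknown. For fixed $T$, a fixed training fraction and classes that are not rare, the minimax estimation error is of order $n^{-1/2}+\beta_n$. Memorization of subjects can be corrected, however severe it is. What cannot be corrected in general is a learner's dependence on a few training records when it predicts for new subjects.

We also gave intervals that are valid for every learner. When unrelated records barely move the predictions and near ties are rare, their length is of order $n^{-1/T}$, and this exponent is optimal.

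The results establish rates, and we have not tested the procedures numerically. Our constants are not optimized and grow rapidly with $T$. The estimator uses nearly linearly many fits, but its search over sets, and the additional fits for the two-sided interval of Theorem 2, have a polynomial cost whose degree grows with $T$. Practical procedures for large $T$ remain to be found.
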